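# Few Cohorts, Fixed Budget: The Asymptotically Exact Worst-Case Share of Small Uplifts under Power-Law Responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Budgeted treatment assignment is often simplified by grouping users into a few cohorts with one treatment level each, as in the Unit Value Equalization Tree (UVET) of Betlei et al. (2026). We determine how much of the uplift of full personalization the best $K$ cohorts keep. Users have power-law value and cost with bounded elasticities and diminishing returns. Levels lie in a fixed interval, cohorts may be arbitrary and randomized, and total cost may not exceed that of the reference treatment. Over populations whose optimal relative uplift is at least $G$, the worst-case share as $G\to0$ is $(1+o(1))\tanh(x)/x$ with $x=\ln(1/G)/(2(K-2))$, uniformly in $K\ge3$. With two cohorts the share **collapses to $\Theta(G)$**. If cost elasticity exceeds value elasticity by a fixed margin, the collapse disappears, and the formula holds for all $K\ge2$ with $K-1$ in place of $K-2$. In particular, no splitting rule, estimator or allocator can guarantee a constant share with a fixed number of levels.

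## 1 Introduction

Suppose an advertiser may raise or lower each of millions of bids, provided total spend does not increase. The best policy gives every impression its own multiplier. The deployed policy must be easy to audit, so it uses only a handful. When the available improvement is small, both policies collect almost the same total value, and so does changing nothing. The useful comparison is therefore the share of the *improvement* that the simple policy keeps.

Two lines of work bear on this share. *Partitioning methods* construct the cohorts. UVET grows a greedy tree and allocates the budget in closed form under power-law responses (Betlei et al., 2026). Its allocation is optimal for a fixed partition, but the partition has no guarantee. *Quantization bounds* show that $K$ cells keep a worst-case share of order $\min\{1,K/\log(1/D)\}$ of a small Hellinger divergence or binary-input mutual information $D$ (Bhatt et al., 2021; Pensia et al., 2022). These bounds leave large constant factors open and involve no budget.

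The budget changes the problem. A cohort can move up only if another moves down, and the users able to fund the move may need a level of their own. We show that this costs exactly one cohort in the worst case, and none when returns diminish at a rate bounded away from zero.

**Contributions**

- **An asymptotically exact share.** For power-law users with bounded elasticities and levels, we find the worst-case share as $G\to0$ for every $K\ge3$, including its leading constant (Theorem 1).
- **A collapse at two cohorts.** The best single split can be worth only the square of the available uplift, up to constants, and never less (Theorem 1).
- **The role of the elasticity gap.** A fixed gap between the elasticities recovers one cohort. The matching example satisfies UVET's model exactly in every region of the user space (Theorem 2).

Appendix A covers related work, and Appendix B contains the proofs.

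## 2 Problem formulation

### 2.1 Power-law populations

Fix a multiplier range $A=[\alpha_{\min},\alpha_{\max}]$ with $0<\alpha_{\min}<1<\alpha_{\max}$, and a bound $H\ge1$. We write a multiplier as $1+z$ and call $z\in Z:=A-1$ a *level*. The reference treatment is $z=0$.

A population is a finite measure $\nu$ on user types. A type has reference value $v>0$ and reference cost $c>0$, both integrable, and elasticities $0<\gamma<\eta\le H$. Level $z$ changes its value and cost by
$$g(z)=v\big((1+z)^\gamma-1\big),\qquad f(z)=c\big((1+z)^\eta-1\big).$$
Its *elasticity gap* is $\kappa=\eta-\gamma$. Integrals over types are with respect to $\nu$, and $V=\int v$.

**Relation to UVET's model** UVET places the power law on cohorts. We place it on types and score a cohort by its true totals. The two models agree in every region when all types share their elasticities.

### 2.2 Cohort policies

A policy gives each type a probability distribution over levels. Its *gain* and *spend* are the expected totals of $g$ and $f$. It is *feasible* if its spend is at most zero, and its *uplift* is its gain divided by $V$.

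A policy has $K$ cohorts if it uses at most $K$ distinct levels. A cohort can thus be any group of users, including a random fraction of a type. Let $U^*$ be the supremum of uplift over feasible policies, and $U_K$ the supremum over those with $K$ cohorts. The worst-case share is
$$R_K(G)=\inf\{U_K/U^*:\ U^*\ge G\},$$
where the infimum is over populations. For fixed $\kappa_0\in(0,1)$, let $R_K^{\kappa_0}(G)$ be the same infimum over populations with $\kappa\ge\kappa_0$ for all types.

**Prices and surplus** At a price $\lambda>0$, a type has *surplus* $s(z)=g(z)-\lambda f(z)$. Every policy satisfies
$$\text{gain}=\text{surplus}+\lambda\cdot\text{spend}.\tag{1}$$
So the gain of a feasible policy is at most its surplus at any price, with equality when its spend is zero.

**Notation** Throughout,
$$L=\tfrac12\ln(1/G),\qquad \rho(x)=\frac{\tanh x}{x},\qquad \rho(0)=1.$$
Positive constants $C$ may change between occurrences. They depend only on $A$, $H$ and, where present, $\kappa_0$.

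## 3 The worst-case share of uplift

### 3.1 Main results

**Theorem 1 (Arbitrary elasticity gaps).** *Fix $A$ and $H$. As $G\to0$, we have $R_2(G)=\Theta(G)$, and uniformly in $K\ge3$,*
$$R_K(G)=(1+o(1))\,\rho\!\left(\frac{\ln(1/G)}{2(K-2)}\right).$$

**Theorem 2 (Gap bounded below).** *Fix $A$, $H$ and $\kappa_0\in(0,1)$. As $G\to0$, uniformly in $K\ge2$,*
$$R_K^{\kappa_0}(G)=(1+o(1))\,\rho\!\left(\frac{\ln(1/G)}{2(K-1)}\right).$$
*The same holds if all types are required to have $\gamma=1-\kappa_0$ and $\eta=1$.*

For fixed $K\ge3$, the two shares are asymptotic to $2(K-2)/\ln(1/G)$ and $2(K-1)/\ln(1/G)$. In either class, guaranteeing a fixed share $\rho(x)<1$ takes $(1+o(1))\ln(1/G)/(2x)$ cohorts. This is about $0.26\ln(1/G)$ for half of the uplift and $0.86\ln(1/G)$ for 90%.

Both theorems follow from Propositions 1 and 2 below.

### 3.2 Policies that attain the share

**Proposition 1 (Guarantees).** *As $G\to0$:*

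*(a) $R_2(G)\ge G/C$;*

*(b) $R_K(G)\ge(1-o(1))\rho(L/(K-2))$, uniformly in $K\ge3$;*

*(c) $R_K^{\kappa_0}(G)\ge(1-o(1))\rho(L/(K-1))$, uniformly in $K\ge2$.*

The proof is in Appendix B.3, and its main step is as follows. If a small optimal level is multiplied by $u$, spend is multiplied by about $u$ and surplus by about $2u-u^2$. When $\ln u$ is uniform between $\ln(1-\tanh y)$ and $\ln(1+\tanh y)$,
$$\mathbb E[u]=\mathbb E[2u-u^2]=\rho(y).\tag{2}$$
Rounding to a random geometric grid therefore shrinks every user's spend by the same factor, which keeps the budget balanced on average. A linear program then makes the balance exact. When $K$ is fixed, this takes one extra level.

## 4 Hard populations

**Building blocks** For $|m|\le1/2$ and $\kappa\in(0,1)$, the *type $(m,\kappa)$* has $c=\eta=1$, $\gamma=1-\kappa$ and $v=(1+m)/(1-\kappa)$. Its spend is $f(z)=z$. Its surplus at price $1+p$ is
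$$(m-p)z-(1+m)\psi_\kappa(z),\qquad \psi_\kappa(z)=\int_0^z\big(1-(1+\zeta)^{-\kappa}\big)\,d\zeta.\tag{3}$$
We call $m-p$ its *slope*. Uniformly in $\kappa$ and $z\in Z$,
$$\psi_\kappa(z)=\tfrac12\kappa z^2\big(1+O(|z|)\big),\qquad \psi_\kappa(z)\ge\kappa z^2/C.\tag{4}$$

Put $\sigma=\sqrt G=e^{-L}$ and $\mathcal T=\{t:\sigma L^7<|t|\le1/L\}$. Each half of $\mathcal T$ has logarithmic length $\Lambda=L-8\ln L$. A *ladder* contains, for each $t\in\mathcal T$, a type $(m_t,\kappa_t)$ with
$$m_t=\kappa_tt,\qquad d\nu=\frac{2\sigma^2}{\kappa_t|t|^3}\,dt.$$
By (3) and (4), giving each type $t$ the level $t$ yields total surplus $(2+o(1))\sigma^2L$ at price 1. This surplus is spread evenly over $\ln|t|$.

**Population I** There are three types of mass one: an *anchor* $(0,\frac12)$, and $(\delta,\delta^2)$ and $(-\delta,\delta^2)$. Here $\delta=4G/h$ and $h=\min\{1-\alpha_{\min},\alpha_{\max}-1\}$. The last two types can trade budget profitably, but a cohort holding much of the anchor can barely move.

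**Population II** Take an anchor $(0,\frac12)$ and a *reservoir* $(0,L^{-8})$, each of mass one. Add a ladder with
$$m_t=m_+:=\sigma L^{-3}\quad(t>0),\qquad m_t=-m_-:=-\sigma L^{-2}\quad(t<0),$$
so that $\kappa_t=m_t/t$. The rising half needs far more budget than the falling half releases. The reservoir can supply it cheaply, but only at a level too small to help the ladder.

**Population III** Take an anchor $(0,\kappa_0)$ of mass one and a ladder with $\kappa_t=\kappa_0$. All types share their elasticities.

**Proposition 2 (Limits).** *For small $G$, all three populations have $U^*\ge G$, and:*

*(a) in Population I, $U_2/U^*\le CG$;*

*(b) in Population II, $U_K/U^*\le(1+o(1))\rho(L/(K-2))$, uniformly in $K\ge3$;*

*(c) in Population III, $U_K/U^*\le(1+o(1))\rho(L/(K-1))$, uniformly in $K\ge2$.*

The proof is in Appendix B.4.

## 5 Discussion

**What a better tree can achieve.** A depth-two tree with one level per leaf, as in UVET's experiments, has at most four cohorts. Its worst-case share is at most $(4+o(1))/\ln(1/G)$, or $(6+o(1))/\ln(1/G)$ under common elasticities. This holds with unlimited data, perfect features and globally optimal splits.

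**What one split reveals.** In Population I every feasible two-cohort policy has uplift $O(G^2)$, while three cohorts reach at least $G$. A nearly worthless best split is therefore no evidence that further splits are worthless.

**Common elasticities.** In this case the best uplift of a partition is a function of a Rényi divergence $D_q$. Theorem 2 then gives an exact constant for divergence quantization (Appendix B.5).

**Corollary 1.** *Fix $q>1$ and $B>1$, and consider distributions with $1/B\le dP/dQ\le B$. As $D=D_q(P\|Q)\to0$, some channel with $K$ outputs keeps at least the share $(1-o(1))\rho\big(\ln(1/D)/(2(K-1))\big)$ of $D$, uniformly in $K\ge2$. This share is asymptotically best possible along a family of such pairs.*

## 6 Conclusion

For power-law populations with bounded elasticities and levels, guaranteeing a constant share of a small uplift takes logarithmically many cohorts, and $\tanh(x)/x$ gives the asymptotically exact trade-off. In the worst case, one cohort holds the users who should stay near the reference. When returns may be nearly constant, a second is needed to balance the budget.

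**Limitations** The results are asymptotic. Populations II and III require extremely small $G$, so the formulas do not predict the share at an uplift of one percent. The guarantees use known response curves and unrestricted cohorts, which an axis-aligned tree may be unable to represent. We determine $R_2$ only up to constants, and we do not find the rate at which $R_K$ approaches one when $K/L\to\infty$.

## A Related Work

**Coarse assignment** Zhang and Misra (2022) compute segments and continuous treatments jointly by optimal transport. Chakraborty (2026) bounds the additive loss from grouping items in a linear knapsack. Jin and Li (2026) bound the revenue share of a short price list under scarce inventory, exactly for one and two prices. Their benchmark is total revenue, and constant shares are possible. Ours is the improvement over a reference policy.

**Divergence quantization** This is the closest work. For a binary input with small mutual information $D$, Bhatt et al. (2021, Theorem 1) place the worst-case share between $t/208$ and $3t$ when $t=(K-1)/\log_2(1/D)$ is small. Pensia et al. (2022, Corollary 3.4 and Lemma 3.6) obtain the same order for Hellinger divergence. Geometric thresholds, and hard instances spread over logarithmically many scales, come from these papers. The exact curve, heterogeneous elasticities under a budget, the extra cohort and the two-cohort collapse are the contributions here.

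**Proof tools** Randomly shifted geometric grids are standard in approximation algorithms (Goemans and Kleinberg, 1998). Our rounding windows are those of the logarithmic quantizer (Elia and Mitter, 2001). Lemma 3 adapts the vertex count behind the Shapley–Folkman lemma (Starr, 1969).

## B Proofs

### B.1 Properties of the surplus

Fix a price $\lambda$ and a type, and let $\alpha^\circ=(v\gamma/(\lambda c\eta))^{1/\kappa}$. On $Z$,
$$s'(z)=v\gamma(1+z)^{\gamma-1}\Big[1-\Big(\frac{1+z}{\alpha^\circ}\Big)^{\kappa}\Big],\qquad \frac{c\eta}{C}\le f'(z)\le Cc\eta.\tag{5}$$
Hence $s$ is maximized at the point $\tau\in Z$ nearest to $\alpha^\circ-1$. This is UVET's closed form, clipped to the range. Write $m=s'(0)$.

**Lemma 1.** *There is a constant $\varepsilon_0>0$ such that the following hold when $\tau\ne0$.*

*(i) $s(\tau)\le C|m\tau|$, and $s(z)\ge s(\tau)f(z)/f(\tau)$ for $z$ between $0$ and $\tau$.*

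*(ii) $s(\tau)\ge\lambda\kappa|\tau f(\tau)|/C$.*

*(iii) If $|\tau|\le\varepsilon\le\varepsilon_0$ and $u\in[0,2]$, then*
$$f(u\tau)=f(\tau)\,u\,(1+O(\varepsilon)),\qquad s(u\tau)=s(\tau)\big(2u-u^2+O(\varepsilon u)\big).$$

*(iv) If $|z|,|\tau|\le t\le\varepsilon_0$, then $|s(z)|\le Cvt^2$.*

*Proof.* **Step 1 (concavity in spend).** The derivative $ds/df=\lambda[(\alpha^\circ/(1+z))^\kappa-1]$ decreases in $z$. So $s$ is a concave function of $f$ that vanishes at zero. Its tangent at zero gives $s(\tau)\le mf(\tau)/(c\eta)\le C|m\tau|$. Its chord gives the rest of (i).

**Step 2 (lower bound).** For $z$ between $0$ and $\tau/2$ we have $|\ln(\alpha^\circ/(1+z))|\ge|\tau|/C$. Since $\kappa|\tau|$ is bounded, $|ds/df|\ge\lambda\kappa|\tau|/C$ there. Integrating, and using $s(\tau)\ge s(\tau/2)$ and $|f(\tau/2)|\ge|f(\tau)|/C$, gives (ii).

**Step 3 (local expansion).** Take $\varepsilon_0<h/2$ small, with $h$ as in Section 4. If $|\tau|\le\varepsilon\le\varepsilon_0$, then $\alpha^\circ=1+\tau$. For $|z|\le2\varepsilon$ we then have
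$$s'(z)=v\gamma\kappa(\tau-z)(1+O(\varepsilon)),\qquad f'(z)=c\eta(1+O(\varepsilon)).$$
Integration gives (iii) and (iv). ∎

### B.2 Rounding and selection

A *piece* is a measurable set of types. An *option* for a piece is a policy on it that uses at most $b$ nonzero levels.

**Lemma 2 (Rounding).** *Fix a price, numbers $y,\ell>0$, a sufficiently small $\varepsilon>0$, and $G<\varepsilon$. Let*
$$(b,\pi)=\Big(1,\frac{2y}{\ell+2y}\Big)\qquad\text{or}\qquad(b,\pi)=\Big(\Big\lceil\frac{\ell}{2y}\Big\rceil+1,\ 1\Big).$$
*Put $t_0=\sqrt{\varepsilon G}$ and $r=\pi\rho(y)(1-C_1\varepsilon)$ for a suitable constant $C_1$. The types with $\tau\neq0$ can be split into $N=\lfloor2L/\ell\rfloor+N_\varepsilon$ pieces, with $N_\varepsilon$ depending only on $\varepsilon$ and $A$. Each piece has a random option such that, summed over pieces,*
$$\mathbb E[\text{spend}]=r\int f(\tau),\qquad \mathbb E[\text{surplus}]\ge r\Big[(1-C\varepsilon)\int s(\tau)-C\varepsilon G\int_{|\tau|\le t_0}v\Big].\tag{6}$$
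*If $\varepsilon$ is small in terms of $y$, every user with $|\tau|>t_0$ who receives a level $w\ne0$ satisfies*
$$w/\tau\ge c_y,\qquad s(w)\ge c_y\,s(\tau)f(w)/f(\tau),\qquad c_y:=(1-\tanh y)/2.\tag{7}$$

*Proof.* **Step 1 (pieces).** Treat the two signs of $\tau$ separately.

- The range $0<|\tau|\le t_0$ is one *small* piece.
- Cut $(t_0,\varepsilon]$ into *middle* pieces of logarithmic length at most $\ell$. Since $\ln(\varepsilon/t_0)\le L$, at most $L/\ell+1$ are needed.
- Cut the remaining range into *large* pieces $(t,t']$ with $t\ge(1-\varepsilon)t'$. Their number depends only on $\varepsilon$ and $A$.

Add empty pieces to reach $N$. Users who are not moved below stay at level zero.

**Step 2 (small pieces).** By continuity, some common level $w$ with $|w|\le t_0$ has the same total spend on the piece as the levels $\tau$. Move each user to $w$ with probability $r$. By Lemma 1(iv), $s(w)\ge s(\tau)-Cv\varepsilon G$.

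**Step 3 (large pieces).** Use the level $w=\pm t$ with the sign of the piece. By (5), $f(w)/f(\tau)\in[1-C\varepsilon,1]$. Move each user with probability $rf(\tau)/f(w)$, which is at most one for large $C_1$. The expected spend is $rf(\tau)$. The expected surplus is at least $rs(\tau)$ by Lemma 1(i).

**Step 4 (middle pieces).** Let $u_\pm=1\pm\tanh y$, so that $\ln(u_+/u_-)=2y$. Say that a level $w$ *serves* a user if $u=w/\tau\in[u_-,u_+)$. It serves a window of length $2y$ in $\ln|\tau|$.

Enclose the piece in an interval of logarithmic length $\ell$. For the first choice of $(b,\pi)$, place one window uniformly among the positions that meet this interval. For the second, tile the line with windows under a uniform random shift; at most $b$ of them meet the interval. Keep only the levels that serve some user. These have $|w|\le2\varepsilon$ and lie in $Z$.

Each user is served with probability $\pi$. Given that it is served, $\ln u$ is uniform on $[\ln u_-,\ln u_+]$, so
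$$\mathbb E[u]=\frac{u_+-u_-}{2y}=\rho(y),\qquad \mathbb E[u^2]=\frac{u_+^2-u_-^2}{4y}=\rho(y).$$
This proves (2). By Lemma 1(iii), moving the user whenever it is served has expected spend $\pi\rho(y)f(\tau)(1+O(\varepsilon))$ and expected surplus $\pi\rho(y)s(\tau)(1+O(\varepsilon))$.

Now keep each move with a type-dependent probability that does not depend on the windows, chosen to make the expected spend exactly $rf(\tau)$. This is possible for large $C_1$. The expected surplus is then at least $r(1-C\varepsilon)s(\tau)$.

**Step 5 (conclusion).** Summing over pieces gives (6). On large pieces, (7) follows from Lemma 1(i). On middle pieces it follows from Lemma 1(iii), since both $u$ and $2-u$ are at least $2c_y$. ∎

**Lemma 3 (Selection).** *Suppose $N$ disjoint pieces have random options with total expected spend zero and total expected surplus $S$. For each integer $1\le k\le N$, some policy has spend zero, gain at least $kS/N$, and at most $1+(k+1)b$ cohorts.*

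*Proof.* **Step 1 (a linear program).** The mean of a bounded random vector in $\mathbb R^2$ is a convex combination of finitely many of its values. So we may assume that each piece has finitely many options. Give the options nonnegative weights and maximize weighted surplus under three kinds of constraint:

- the weights within each piece sum to at most one;
- all weights sum to at most $k$;
- weighted spend is zero.

The original probabilities times $k/N$ are feasible, so the optimum is at least $kS/N$.

**Step 2 (counting at a vertex).** Take an optimal vertex. Its number of positive weights is at most the rank of the tight constraints above, restricted to those weights. Suppose $J$ piece constraints are tight, so $J\le k$. If $J<k$, the rank is at most $J+2\le k+1$. If $J=k$, all weight lies in those pieces. The total-weight constraint is then the sum of theirs, and the rank is again at most $k+1$.

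**Step 3 (the policy).** Each user follows an option of its piece with probability equal to that option's weight, and otherwise stays at zero. This uses at most $(k+1)b$ nonzero levels. Spend is zero, so gain equals surplus by (1). ∎

### B.3 Proof of Proposition 1

*Proof of (a).* **Step 1 (normalization).** Rescaling all values, or all costs, changes neither feasibility nor uplift. So assume $\int v\gamma=\int c\eta=1$, which gives $V\ge1/H$. At price 1 we have $\int m=0$. Put $M=\int|m|\le2$ and $S=\int s(\tau)$. By (1) and Lemma 1(i),
$$G/H\le VU^*\le S\le CM.\tag{8}$$
Bounding $s''$ on $Z$ also gives
$$s(z)\ge mz-C(v\gamma+c\eta)z^2.\tag{9}$$

**Step 2 (one split).** Raise the cohort $\{m>0\}$ and lower the cohort $\{m\le0\}$. Each carries half of $\int|m|$. Move the one with the smaller $\int c\eta$ by a small distance $t$. By (5), moving the other by at most $Ct$ restores zero spend. By (9), the gain is at least $tM/2-Ct^2$. Taking $t$ to be a small constant multiple of $M$ keeps both levels in $Z$ and gives
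$$VU_2\ge M^2/C.\tag{10}$$
With (8), $U_2/U^*\ge VU^*/C\ge G/C$. ∎

*Proof of (b).* **Step 1 (clearing price).** The spend $\int f(\tau)$ is continuous in $\lambda$ by dominated convergence. It is positive for small $\lambda$ and negative for large $\lambda$. Choose $\lambda$ where it vanishes. Then $\int s(\tau)=VU^*$ by (1). Since $G\le U^*$, the options of Lemma 2 have expected spend zero and expected surplus at least $r(1-C\varepsilon)VU^*$.

To prove uniformity, it suffices to treat sequences $(G,K)$ with $G\to0$ and $L/(K-2)\to\xi\in[0,\infty]$.

**Step 2 (the case $\xi<\infty$).** Fix $y>\xi$ and an integer $j\ge1$ with $(1+1/j)\xi<y$. Use $\ell=2yj$, $b=j+1$ and $\pi=1$. Lemma 3 with $k=N$ needs at most
$$1+(N+1)(j+1)=(1+1/j)L/y+O(1)$$
cohorts, which is eventually at most $K$. The share is at least $\rho(y)(1-C\varepsilon)$. Let $\varepsilon\to0$ and $y\downarrow\xi$.

**Step 3 (the case $\xi=\infty$).** Fix $y,\ell,\varepsilon$ and use $b=1$. Eventually $K-2\le N$, and Lemma 3 with $k=K-2$ needs at most $K$ cohorts. The share is at least
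$$\frac{K-2}{N}\cdot\frac{2\tanh y}{\ell+2y}\,(1-C\varepsilon)=(1-o(1))\,\frac{K-2}{L}\cdot\frac{\ell\tanh y}{\ell+2y}\,(1-C\varepsilon).\tag{11}$$
Taking $y$ large, then $\ell$ large and $\varepsilon$ small, brings the last two factors arbitrarily close to one. Finally, $\rho(L/(K-2))\le(K-2)/L$. ∎

*Proof of (c).* Along sequences with $K\to\infty$, part (b) suffices, because
$$\rho\Big(\frac L{K-2}\Big)\ge\frac{K-2}{K-1}\,\rho\Big(\frac L{K-1}\Big).$$
So let $k=K-1\ge1$ be fixed. Use the normalization and price of part (a), and fix $\omega\in(0,1)$. By (8), it suffices to find a feasible policy with $K$ cohorts and gain at least $(1-\omega-o(1))kS/L$. Implied constants below may depend on $k$ and $\omega$.

**Step 1 (large slopes).** If $M^2\ge S/\sqrt L$, then (10) already gives this gain for large $L$. So assume $M<\sqrt S\,L^{-1/4}$. By Lemma 1(i), the types with $|\tau|\le\sqrt S$ contribute at most $CM\sqrt S=o(S)$ to $S$.

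**Step 2 (choosing $k$ levels).** Apply Lemma 2 with $b=1$ to the other types. Take $\varepsilon\le1/H$, small enough for (7). By (8), $t_0\le\sqrt S$, so the last term in (6) vanishes.

In each piece, choose a realization whose surplus is at least its mean, and keep the $k$ best pieces. By the computation in (11), suitable fixed $y,\ell,\varepsilon$ give surplus at least $(1-\omega)kS/L$ for large $L$. Keep each move with a common probability that makes the surplus exactly this amount.

**Step 3 (little budget has moved).** By (7), Lemma 1(ii) and $\kappa\ge\kappa_0$, each moved user has $|f(w)|=O(s(w)/\sqrt S)$. The total of $|f(w)|$ is therefore $O(\sqrt S/L)$. Each moved user also has $|w|\ge c_y\sqrt S$. By (5), the moved users hold only $O(1/L)$ of $\int c\eta=1$.

**Step 4 (restoring the budget).** Give all unmoved users one common level $z_0$. By Step 3 and (5), some $z_0=O(\sqrt S/L)$ makes the spend zero. It lies in $Z$ for large $L$, since $S$ is bounded. By (9), surplus falls by at most $M|z_0|+Cz_0^2=O(SL^{-5/4})$. The policy has $k+1=K$ cohorts and the required gain. ∎

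### B.4 Proof of Proposition 2

Call a level *active* if $|z|>\sigma L^6$.

**Lemma 4 (Ladder bound).** *Let $1\le\beta\le1+1/L$, and let a finite set $\mathcal Z$ of levels contain at most $k$ active ones. For every ladder, uniformly in $k\ge1$,*
$$\int_{\mathcal T}\max_{z\in\mathcal Z}\big[\beta m_tz-(1+m_t)\psi_{\kappa_t}(z)\big]_+\,d\nu\le(2+o(1))\,\sigma^2L\,\rho(L/k).$$

*Proof.* **Step 1 (inactive levels).** Together they contribute at most
$$2\sigma L^6\int|m_t|\,d\nu=4\sigma^3L^6\int_{\mathcal T}t^{-2}\,dt\le8\sigma^2/L.$$
Any term of order $\sigma^2/L$ is negligible, since $L\rho(L/k)=k\tanh(L/k)\ge\tanh L$.

**Step 2 (reduction to a quadratic).** By (4), a positive bracket forces $|z|\le C/L$. In that range $(1+m_t)\psi_{\kappa_t}(z)\ge\beta'\kappa_tz^2/2$, where $\beta'=1-C/L$. With $w=\beta'z/\beta$, the bracket is at most
$$\frac{\beta^2}{\beta'}\cdot\frac{\kappa_tt^2}{2}\Big(\frac{2w}{t}-\frac{w^2}{t^2}\Big).$$
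The active levels therefore contribute at most
$$(1+o(1))\,\sigma^2\int_{\mathcal T}\max_w\Big(\frac{2w}{t}-\frac{w^2}{t^2}\Big)_+\frac{dt}{|t|},$$
where $w$ takes at most $k$ values.

**Step 3 (one cell).** Since $2w/t-w^2/t^2=1-(t-w)^2/t^2$, the best $w$ is the one nearest to $t$. The points where a given $w$ is best and the integrand is positive form an interval in one half of $\mathcal T$. By symmetry, take it to be $[a,a']$ with $a>0$. Its contribution is
$$2w\Big(\frac1a-\frac1{a'}\Big)-\frac{w^2}{2}\Big(\frac1{a^2}-\frac1{a'^2}\Big)\le2\,\frac{a'-a}{a'+a}=2\tanh\Big(\frac12\ln\frac{a'}a\Big),$$
by maximizing over $w$.

**Step 4 (all cells).** The logarithmic lengths of the cells sum to at most $2L$. Since $\tanh$ is increasing and concave on $[0,\infty)$, the integral is at most $2k\tanh(L/k)=2L\rho(L/k)$. ∎

*Proof of (a).* Assign the levels $0,h,-h$ to the three types. Spend is zero and gain is $2\delta h-O(\delta^2)$. Since $V\to4$, we get $U^*\ge G$ for small $G$.

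Now take a feasible policy with levels $z_1,z_2$ and cohort masses $n_1,n_2\le3$, where cohort 1 holds at least half of the anchor. Its spend is $F=n_1z_1+n_2z_2\le0$, and $n_2|z_2|\le n_1|z_1|+|F|$. By (1), (3) and (4), its gain is at most
$$F+\delta\big(n_1|z_1|+n_2|z_2|\big)-\frac{z_1^2}{C}\le-(1-\delta)|F|+6\delta|z_1|-\frac{z_1^2}{C}=O(\delta^2).$$
Hence $U_2=O(G^2)$. ∎

*Proof of (b) and (c).* **Step 1 (available gain).** Both ladders have mass $o(1)$, so $V=\Theta(1)$. Give each ladder type $t$ the level $t$, and leave the anchor at zero. In Population III the spend is zero by symmetry. In Population II the ladder spends
$$F=2\sigma^2\Lambda\,(1/m_+-1/m_-)\in[0,2\sigma L^4].$$
Give the reservoir the level $-F$. This restores zero spend and loses surplus $O(L^{-8}F^2)=O(\sigma^2)$. In both populations,
$$VU^*\ge(2-o(1))\,\sigma^2L,\tag{12}$$
so $U^*\ge\sigma^2=G$ for small $G$.

**Step 2 (the anchor takes one level).** Consider a feasible policy with $K$ cohorts and positive gain. Suppose all its levels have $|z|>\sigma L$. At price 1, the anchor then has surplus at most $-\sigma^2L^2/C$. The ladder has at most $(2+o(1))\sigma^2L$ by Lemma 4, and the reservoir has at most zero. This contradicts (1) for large $L$. So some level $z_0$ has $|z_0|\le\sigma L$.

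At most $K-1$ levels are therefore active. In Population III, Lemma 4 at price 1, together with (1) and (12), proves (c).

**Step 3 (the budget takes another).** In Population II we choose the price according to the levels used.

*Case 1: at most $K-2$ levels are active.* Use price 1. The anchor and reservoir have nonpositive surplus, and Lemma 4 applies with $k=K-2$.

In the other two cases exactly $K-1$ levels are active, and $z_0$ is the only inactive one.

*Case 2: all active levels are negative.* Use price $1-m_-$. Every slope in (3) lies in $[0,2m_-]$, so negative levels give nonpositive surplus. The level $z_0$ gives at most $2m_-\sigma L=2\sigma^2/L$ per unit mass. The gain is $O(\sigma^2/L)$.

*Case 3: some active level is positive.* Use price $1+m_+$.

- The rising half of the ladder has slope zero, hence nonpositive surplus.
- The anchor and reservoir have slope $-m_+$. At $z_0$, each has surplus at most $m_+\sigma L=\sigma^2/L^2$. Both have $\kappa\ge L^{-8}$, so at an active level their surplus is at most $|z|(\sigma L^{-3}-\sigma L^{-2}/C)\le0$.
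- The falling half has slope $(1+1/L)m_t$. It has positive surplus only at negative levels, and at most $K-2$ of these are active. Lemma 4 applies with $\beta=1+1/L$ and $k=K-2$.

In every case, (1) bounds the gain by $(2+o(1))\sigma^2L\,\rho(L/(K-2))$, uniformly in $K\ge3$. Dividing by (12) proves (b). ∎

### B.5 Proof of Corollary 1

Take $\nu=Q$, $v=dP/dQ$, $c=\eta=1$, $\gamma=1-1/q$ and $A=[B^{-2q},B^{2q}]$. A division into $K$ cohorts is a channel $T$ with $K$ outputs. Let $P_i$ and $Q_i$ be its output probabilities.

By Hölder's inequality, the maximum of $\sum_iP_i\alpha_i^\gamma$ subject to $\sum_iQ_i\alpha_i\le1$ is $(\sum_iP_i^qQ_i^{1-q})^{1/q}$. It is attained at $\alpha_i\propto(P_i/Q_i)^q$, which lies in $A$. The same argument applies without quantization, so
$$\ln(1+U_K)=\gamma\sup_TD_q(TP\|TQ),\qquad \ln(1+U^*)=\gamma D.$$
As $D\to0$, the share of $D$ kept by the best channel is thus $(1+o(1))U_K/U^*$. Also $\rho((1+o(1))x)=(1+o(1))\rho(x)$ uniformly in $x$, because $\rho$ decreases and $x\rho(x)$ increases. Theorem 2 with $G=U^*$ and $\kappa_0=1/q$ gives the guarantee.

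For sharpness, let $P$ and $Q$ be the normalized value and cost measures of Population III. Their likelihood ratio tends to one uniformly. The maximal surplus of ladder type $t$ at price 1 is $O(\kappa_0t^2)$ by (3) and (4). With (1) and (12), this gives $U^*=\Theta(GL)$, so $\ln(1/D)=(2+o(1))L$. Proposition 2(c) completes the proof. ∎
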